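# Exact $L_p$-Rates for Wavelet Estimation of the Derivatives of a Density under Strong Mixing and a Bound on the Quadratic Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $d$-th derivative of a compactly supported density in a Besov ball of $B^s_{\pi,q}$ from a strongly mixing sample, given a bound on the quadratic characteristic (the variance of block sums of wavelets). The loss is the squared $L_p$-norm with $p\ge\max(2,\pi)$. We assume $s>1/\pi$ and $s'=s-1/\pi+1/p>d$, and we exclude the boundary between the regular and the sparse zone.

Suppose that the characteristic grows at most linearly and that the mixing coefficients are bounded by a regularly decreasing sequence $\bar\alpha$, however slow. We prove that the minimax risk is of order $\Psi(n)+\bar\alpha(n)^{1-\tau}n^{-\tau}$, where $\Psi(n)$ is the rate for independent data and $\tau=(s'-d)/(s+1-1/\pi)$. In particular, decay of order $l^{-1/2}$ always suffices for the independent rate. In probability, that rate is attained in the regular zone for every such $\bar\alpha$, and in the sparse zone if and only if $\bar\alpha$ decays polynomially. Under geometric mixing we also obtain the exact rate for characteristics of faster, regular growth.

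**Keywords:** Strong mixing; Besov space; wavelets; derivative of a density; minimax rate; recursive median

## 1. Introduction

Wavelets are a standard tool for estimating a density and its derivatives. Prakasa Rao [14] studied linear wavelet estimators of the derivatives. For independent observations, Donoho *et al.* [6] found the minimax $L_p$-rates for the density over Besov balls, and showed that linear estimators lose a power of $n$ when the loss index exceeds the Besov index. Delyon and Juditsky [5] used level-dependent thresholds to remove logarithmic factors.

Leblanc [10] treated strongly mixing observations by means of a quadratic characteristic $\sigma_l^2$, and Doosti, Niroumand and Afshari [7] carried this approach over to derivatives. Under $\sigma_l^2\le lg(l)$ and geometric mixing, Theorem 3.1 of [7] bounds the squared $L_p$-risk of a linear estimator by
$$C\,[n/g(\ln n)]^{-2(s'-d)/(1+2s')}.\tag{1.1}$$
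Their Theorem 3.2 gives the same bound with $g(n^\mu)$, for a certain $\mu$, when $\alpha(l)=O(l^{-a})$ and $a\ge p(1+s)/s$. This forces $a>2$.

Other authors replace the bound on $\sigma_l^2$ by summability conditions. Viennet [19] obtained the independent rate for linear estimators when $\sum l^{p-2}\beta(l)<\infty$, and Tribouley and Viennet [17] gave adaptive estimators under $\beta$-mixing. Dedecker and Merlevède [3] weakened the coefficients in [19] and found slower upper bounds when the series diverges. Rio [15] treated $p=2$ under summable $\alpha$-mixing. Gannaz and Wintenberger [8] obtained near-minimax thresholding under rapidly decaying weak dependence. Recently Lovas and Tukora [11] proved deviation bounds for median-of-means kernel estimators under $\alpha$-mixing. We know of no earlier determination of the minimax risk in the model of [7, 10].

Under the assumptions of Section 2, we determine this risk in two situations: geometric mixing with a general $g$, and arbitrarily slow mixing with constant $g$. In the first, the exponent improves on (1.1) whenever $\pi<p<\infty$, and $g(\ln n)$ is unavoidable exactly in the sparse zone. In the second, a new term appears in the risk, and the condition $a\ge p(1+s)/s$ is replaced by a necessary and sufficient condition $a\ge a^*$, with $a^*\le1/2$. For rates in probability we find a difference between $\alpha$- and $\beta$-mixing. Our estimators use the parameters of the class.

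Several ingredients are known: medians of means [13], recursive medians [16], Cantor-type blocks [12], Grothendieck's inequality as a covariance inequality [4], and the intersection-of-intervals form of Lepski's method [9]. The new tools are Lemma 3.1, which controls all the wavelet coefficients together without multiplying the mixing coefficient by their number, and the processes used for the lower bounds.

Section 2 fixes the notation. Section 3 states the results and proves the upper bounds. Section 4 proves the lower bounds, which show that the assumptions on the dependence cannot be relaxed.

## 2. Preliminaries

Let $X_1,X_2,\dots$ have a common density $f$ supported in $[0,1]$. Stationarity is not required. Put
$$\alpha(l)=\sup_t\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,i\le t),\ B\in\sigma(X_i,i\ge t+l)\}.$$
Fix an integer $d\ge0$ and parameters
$$1\le\pi\le p\le\infty,\quad p\ge2,\quad 1\le q\le\infty,\quad s>1/\pi,\quad s'=s-1/\pi+1/p>d .$$
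We write
$$b=s+\tfrac12-\tfrac1\pi,\qquad w=d+\tfrac12-\tfrac1p,\qquad \tau=\frac{b-w}{b+1/2},$$
so that $b>1/2$, $w\ge0$ and $b-w=s'-d$. The constants $c,C>0$ never depend on $n$.

Let $\phi,\psi$ be a compactly supported orthonormal scaling function and wavelet with more than $s$ continuous derivatives. Set $\psi_{-1,k}=\phi_{0,k}$ and $\beta_{jk}=\int f\psi_{jk}$. At level $j$ we keep only the $O(2^j)$ functions whose support meets $[0,1]$. The class $F$ consists of the densities on $[0,1]$ with
$$\big\|(2^{jb}\|\beta_{j\cdot}\|_\pi)_{j\ge-1}\big\|_{\ell_q}\le M .$$
They are uniformly bounded, since $s>1/\pi$. Fix a $C^\infty$ density $f_0\le2$, supported in $[0,1]$, with $f_0\ge1$ on $[1/4,3/4]$. We take $M$ at least twice the norm of $f_0$. Compactness of the supports gives
$$\Big\|\sum_kc_k\psi^{(d)}_{jk}\Big\|_p\le C2^{jw}\|c\|_p .\tag{2.1}$$
Hence the levels above $J$ contribute at most $C2^{-J(b-w)}$ to $\|f^{(d)}\|_p$.

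Put $\zeta=b\pi/p-w$, with $\pi/p=0$ if $p=\infty$. The *regular zone* is $\zeta>0$, that is, $p<\infty$ and $\pi(2s+1)>p(2d+1)$. The *sparse zone* is $\zeta<0$, and it contains $p=\infty$. **The case $\zeta=0$ is excluded throughout.** The rate for independent data is
$$\Psi(m)=\begin{cases}m^{-2(s-d)/(2s+1)},&\zeta>0,\\ (\ln m/m)^{(b-w)/b},&\zeta<0.\end{cases}$$
In both zones the exponent of $1/m$ is $\theta=\min\{2(s-d)/(2s+1),\,(b-w)/b\}$.

The quadratic characteristic is that of [7, 10], taken uniformly over the resolution levels:
$$\sigma_l^2=\sup_{j\ge0,\,k,\,u}\operatorname{Var}\Big(\sum_{i=u}^{u+l-1}\phi_{jk}(X_i)\Big).$$
Each $\psi_{jk}$ is a fixed finite combination of the $\phi_{j+1,k'}$, so the corresponding variances for $\psi_{jk}$ are at most $C\sigma_l^2$.

Let $g:[1,\infty)\to[16,\infty)$ be nondecreasing, with $g(l)/l$ nonincreasing. A constant $g$ is the condition $\mathbf C_\sigma$ of [7]. Let $\mathcal P(\bar\alpha,g)$ be the set of processes with $f\in F$, $\alpha(l)\le\bar\alpha(l)$ and $\sigma_l^2\le lg(l)$ for all $l$. Define
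$$R_n=\inf_{\hat f}\sup_{\mathcal P(\bar\alpha,g)}\mathbf E\|\hat f-f^{(d)}\|_p^2,$$
where $\hat f$ is any function of $X_1,\dots,X_n$.

We call $\bar\alpha$ *admissible* if it is nonincreasing, tends to zero, and has the form $\bar\alpha(l)=c_\alpha l^{-a(l)}$ with $a(l)\in(0,1]$ nonincreasing. Examples are $l^{-a}$ with $0<a\le1$, and $1/(1+\ln l)$. For such a sequence,
$$\bar\alpha(l)\le c_\alpha l^{-a(n)}\quad(l\le n),\qquad \bar\alpha(3n)\ge\bar\alpha(n)/3 .\tag{2.2}$$

We use two known facts. First, let $U,V$ be bounded random vectors in a Euclidean space, measurable for two $\sigma$-algebras with mixing coefficient $\alpha$. Then, as in [4],
$$|\mathbf E\langle U,V\rangle-\langle\mathbf EU,\mathbf EV\rangle|\le8\alpha\,\|U\|_\infty\|V\|_\infty .\tag{2.3}$$
Indeed, scalars satisfy this with constant 4, and the real Grothendieck constant is less than 2.

Second, if the pairs of $\sigma$-algebras $(\mathcal A_k,\mathcal B_k)$ are independent of one another, the maximal correlation of $\bigvee\mathcal A_k$ and $\bigvee\mathcal B_k$ is the supremum of the maximal correlations of the pairs. This is the Csáki–Fischer theorem [2, Section 5].

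Our estimators are built on the following tree. The root is $\{1,\dots,n\}$, and a node of depth $i$ is an interval of $n_i=\lfloor n/9^i\rfloor$ integers. Place nine consecutive intervals of length $n_{i+1}$ inside it. The first, third, fifth, seventh and ninth are its children. Thus siblings of depth $i$ are separated by at least $n_i$ integers.

Given a statistic on each node of depth $r$, attach to every higher node the median of the values of its five children. The value at the root is the *recursive median*. We write $\mathcal F_I=\sigma(X_t,t\in I)$.

## 3. Main Results

The following inequality takes the place of the Rosenthal inequality used in [7, 10].

**Lemma 3.1.** *Let $R\ge1$, $9^R\le n$ and $\varepsilon\le1/150$. Suppose that $0<\varepsilon_i\le\varepsilon$ and $\alpha(n_i)\le\varepsilon_i^2$ for $1\le i\le R$, and that $\varepsilon_{i+1}\le3\varepsilon_i$ for $i<R$.*

*For each $\nu$ in a finite set, let a weight $\omega_\nu>0$ and a depth $r_\nu\in\{0,\dots,R\}$ be given. For each node $I$ of depth $r_\nu$, let $B_{\nu,I}\in\mathcal F_I$ have probability at most $\varepsilon$. At a higher node, let $B_{\nu,I}$ be the event that the corresponding events occur for at least three children. Write $B_\nu$ for the event at the root.*

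*Then there is an event $\Omega_0$ such that*
$$P(\Omega_0^c)\le50\varepsilon_1^2,\qquad \sum_\nu\omega_\nu P(B_\nu\cap\Omega_0)\le\sum_\nu\omega_\nu(90\varepsilon)^{r_\nu}.$$

**Proof.** Five children form ten pairs, and $10(\varepsilon^2+\varepsilon_i^2)\le\varepsilon$. By induction, every $B_{\nu,I}$ therefore has probability at most $\varepsilon$. For $I$ of depth $i$, put
$$W_I=\sum_{r_\nu\ge i}\omega_\nu1_{B_{\nu,I}},\qquad \mu_i=\sum_{r_\nu\ge i}\omega_\nu(90\varepsilon)^{r_\nu-i}.$$
We construct events $\Omega_I\in\mathcal F_I$ with
$$\mathbf E[W_I1_{\Omega_I}]\le\mu_i,\qquad P(\Omega_I^c)\le50\varepsilon_{i+1}^2,$$
where $\varepsilon_{R+1}=0$. At depth $R$ the whole space will do.

Let $I$ have depth $i-1$. For each child $H$, put $\Omega_H'=\Omega_H\cap\{W_H\le\mu_i/\varepsilon_i\}$. By Markov's inequality, $\Omega'_H$ fails with probability at most $50\varepsilon_{i+1}^2+\varepsilon_i\le2\varepsilon_i$. Let $\Omega_I$ be the event that at least four of the five $\Omega_H'$ occur. Then
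$$P(\Omega_I^c)\le10(4\varepsilon_i^2+\varepsilon_i^2)=50\varepsilon_i^2 .$$

Consider the vectors $Z_H=(\sqrt{\omega_\nu}\,1_{B_{\nu,H}\cap\Omega_H'})_{r_\nu\ge i}$. If $r_\nu\ge i$ and $B_{\nu,I}\cap\Omega_I$ occurs, then $B_{\nu,H}\cap\Omega'_H$ occurs for at least two children. Hence
$$W_I1_{\Omega_I}\le\sum_{r_\nu=i-1}\omega_\nu+\sum_{\{H,H'\}}\langle Z_H,Z_{H'}\rangle .$$
We have $|Z_H|^2\le\mu_i/\varepsilon_i$ and $\langle\mathbf EZ_H,\mathbf EZ_{H'}\rangle\le\varepsilon\mu_i$. By (2.3), each of the ten inner products has expectation at most $\varepsilon\mu_i+8\varepsilon_i\mu_i\le9\varepsilon\mu_i$. Thus $\mathbf E[W_I1_{\Omega_I}]\le\mu_{i-1}$. Take for $\Omega_0$ the event constructed at the root. ∎

**Theorem 3.1.** *Let $\bar\alpha(l)=c_\alpha e^{-\kappa l}$ with $c_\alpha,\kappa>0$, and let $g$ be as in Section 2. Then $R_n\asymp\Psi(n)$ in the regular zone, and $R_n\asymp\Psi(n/g(\ln n))$ in the sparse zone.*

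**Theorem 3.2.** *Let $g$ be constant and $\bar\alpha$ admissible. Then, in both zones,*
$$R_n\asymp\Psi(n)+\bar\alpha(n)^{1-\tau}n^{-\tau}.$$
*For constant $g$ and $\bar\alpha(l)=c_\alpha l^{-a}$ with $a>0$, we have $R_n\asymp\Psi(n)$ if and only if*
$$a\ge a^*:=\frac{\theta-\tau}{1-\tau}.$$
*Moreover, $a^*\le1/2$.*

**Theorem 3.3.** *Let $g$ be constant, $\bar\alpha$ admissible and $n$ large. The suprema below are over $\mathcal P(\bar\alpha,g)$.*

*(i) In the regular zone there is an estimator $\tilde f$ such that, for all $t>0$,*
$$\sup P\big(\|\tilde f-f^{(d)}\|_p^2>t\Psi(n)\big)\le C/t+C\bar\alpha(n).$$

*(ii) In the sparse zone there is an estimator $\tilde f$ such that*
$$\sup P\big(\|\tilde f-f^{(d)}\|_p^2>Ce^{C/a(n)}\Psi(n)\big)\le C\bar\alpha(n).$$
*If $a(n)\to0$, then for some $c>0$,*
$$\liminf_n\ \inf_{\hat f}\ \sup P\big(\|\hat f-f^{(d)}\|_p^2\ge e^{c/a(n)}\Psi(n)\big)\ge\tfrac12 .$$
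*Thus, in the sparse zone, $\Psi(n)$ is attainable in probability if and only if $\inf_l a(l)>0$.*

**Remark.** For Hölder balls and the uniform norm ($\pi=p=q=\infty$), the threshold is
$$a^*=\frac{s-d}{(2s+1)(d+1)}.$$
For the density itself and $a\le1$, Theorem 3.2 gives the risk $(\ln n/n)^{2s/(2s+1)}+n^{-(s+a)/(s+1)}$.

The upper bounds rest on the next lemma.

**Lemma 3.2.** *Let $f\in F$, $G\ge1$, $m=n/G\ge3$ and $0<a\le1$. Suppose that $\alpha(l)\le c_\alpha l^{-a}$ for $l\le n$, and that*
$$\operatorname{Var}\Big(\sum_{t\in I}\psi_{jk}(X_t)\Big)\le G|I|\tag{3.1}$$
*for all intervals $I\subset\{1,\dots,n\}$, all $k$, and all $j$ with $2^j\le n^{1/(2b)}$. Put*
$$\delta=\max(n^{-a},1/m),\qquad x=\ln m/\ln(1/\delta).$$
*There are constants $\delta_0,C>0$, independent of $n$, $a$ and $G$, with the following properties.*

*(a) If $\delta\le\delta_0$, there are an estimator $\tilde f$ and an event $\Omega$ with $P(\Omega^c)\le C\delta$ such that*
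$$\mathbf E\big[\|\tilde f-f^{(d)}\|_p^21_\Omega\big]\le C\Psi(m)\quad(\zeta>0),\qquad \|\tilde f-f^{(d)}\|_p^21_\Omega\le Ce^{71x}\Psi(m)\quad(\zeta<0).$$

*(b) For every $\delta$, there is an estimator $\hat f$ with*
$$\mathbf E\|\hat f-f^{(d)}\|_p^2\le C\{\Psi(m)+\delta^{1-\tau}m^{-\tau}\}.$$

**Proof.** Decreasing $a$ if necessary, we may assume that $\delta=n^{-a}\ge1/m$. In Steps 1–3 we suppose that $\delta\le\delta_0$ with $\delta_0$ small, so that $n\ge1/\delta_0$ is large. Take
$$R=\lfloor\log_9\sqrt n\rfloor,\qquad \varepsilon_i^2=2c_\alpha(9^i/n)^a.$$
Then $\alpha(n_i)\le\varepsilon_i^2\le2c_\alpha\sqrt\delta$ for $i\le R$. Also $\varepsilon_{i+1}\le3\varepsilon_i$ and $\varepsilon_1^2\le C\delta$.

*Step 1: thresholding.* Let $2^J\le m^{1/(2b)}<2^{J+1}$. Given estimators $\tilde\beta_{jk}=\beta_{jk}+\xi_{jk}$ and thresholds $\lambda_j$, set
$$\tilde f=\sum_{j\le J}\sum_k\operatorname{sign}(\tilde\beta_{jk})\,(|\tilde\beta_{jk}|-\lambda_j)_+\,\psi_{jk}^{(d)} .$$
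The error of a thresholded coefficient is at most $\min(|\beta_{jk}|,2\lambda_j)+(|\xi_{jk}|-\lambda_j)_+$. By (2.1),
$$\|\tilde f-f^{(d)}\|_p\le C\sum_{j\le J}2^{jw}(D_j+E_j)+C\Psi(m)^{1/2},\tag{3.2}$$
where $E_j=\|(|\xi_{j\cdot}|-\lambda_j)_+\|_p$ and
$$D_j=\min\{2^{j/p}\lambda_j,\ \lambda_j^{1-\pi/p}2^{-jb\pi/p},\ 2^{-jb}\}.$$

*Step 2: the regular zone.* Put $h=m^{-1/2}$, and let $2^{j_0}\le m^{1/(2s+1)}<2^{j_0+1}$, so that $j_0\le J$. Put $\eta=\frac12\min(\frac12,\zeta)$. Choose $Q\ge12$ with $\eta(Q-p)\ge2+p(w+1)$, and set
$$\varepsilon=4^{-Q}/180,\qquad \rho_r=4^rh\sqrt{2/\varepsilon},\qquad \lambda_j=h2^{\eta|j-j_0|}.$$

For $0\le r\le R$, let $T^{(r)}_{jk}$ be the recursive median of the means of $\psi_{jk}(X_t)$ over the nodes of depth $r$. Let $\hat r$ be the least integer $r'\ge0$ for which
$$\bigcap_{r'\le r\le R}[T^{(r)}_{jk}-\rho_r,\,T^{(r)}_{jk}+\rho_r]$$
is nonempty. We take for $\tilde\beta_{jk}$ the midpoint of this intersection at $r'=\hat r$.

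Let $I$ be a node of depth $r$. By Chebyshev's inequality, its mean differs from $\beta_{jk}$ by more than $\rho_r$ with probability at most $\varepsilon$, provided that
$$\operatorname{Var}\Big(\sum_{t\in I}\psi_{jk}(X_t)\Big)\le(16/9)^rG|I|.\tag{3.3}$$
This follows from (3.1). A median of five values misses an interval only if at least three of the values do. So $B_{jkr}=\{|T_{jk}^{(r)}-\beta_{jk}|>\rho_r\}$ is contained in the corresponding root event of Lemma 3.1.

Apply that lemma with $\nu=(j,k,r)$, $r_\nu=r$ and $\omega_{jkr}=2^{-j-|j-j_0|}4^{rQ}$. We get $P(\Omega_0^c)\le C\delta$ and
$$\sum_{j,k,r}\omega_{jkr}P(B_{jkr}\cap\Omega_0)\le C\sum_j2^{-|j-j_0|}\sum_r2^{-r}\le C.\tag{3.4}$$
Let $\Omega=\Omega_0\setminus\bigcup_{j,k}B_{jkR}$. Since $\omega_{jkR}\ge cn^{Q/4-2}\ge cn$, inequality (3.4) gives $P(\Omega^c)\le C\delta$.

If none of the events $B_{jkr}$ with $r'\le r\le R$ occurs, then $\hat r\le r'$ and $|\xi_{jk}|\le2\rho_{r'}$. Taking the least such $r'$, we find on $\Omega$ that
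$$|\xi_{jk}|^Q\le Ch^Q\Big(1+\sum_r4^{rQ}1_{B_{jkr}}\Big).$$
By (3.4),
$$\mathbf E\Big[1_\Omega\sum_k|\xi_{jk}|^Q\Big]\le Ch^Q2^{j+|j-j_0|}\le Ch^Q2^{j_0}4^{|j-j_0|}.$$
Since $E_j^p\le\lambda_j^{p-Q}\sum_k|\xi_{jk}|^Q$ and $p\ge2$, the choice of $Q$ yields
$$\big(\mathbf E[E_j^21_\Omega]\big)^{1/2}\le Ch2^{j_0/p}2^{-(w+1)|j-j_0|}.$$

For $D_j$ we use the first term of the minimum when $j\le j_0$, and the second when $j>j_0$. As $2^{-j_0b}\asymp h2^{j_0/\pi}$, this gives
$$2^{jw}D_j\le Ch2^{j_0(d+1/2)}2^{-\eta|j-j_0|}.$$
Finally, $h2^{j_0(d+1/2)}\asymp\Psi(m)^{1/2}$. Minkowski's inequality in (3.2) now proves (a) for $\zeta>0$.

*Step 3: the sparse zone.* Put $\varepsilon=\delta^{1/8}$ and $r=\lceil32x\rceil$. Then
$$9^r\le9e^{71x}=9m^{71/\ln(1/\delta)}\le\sqrt n,$$
so $r\le R$. Let $K$ be an odd integer in $[\ln(1/\delta),\ln(1/\delta)+2]$, and let $\ell=\lfloor n_r/(2K)\rfloor$. For large $n$ we have $\ell\ge n^{1/4}$.

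In each node of depth $r$, choose $K$ blocks of length $\ell$ separated by gaps of length $\ell$. Attach to the node the median of the $K$ block means of $\psi_{jk}$, and let $\tilde\beta_{jk}$ be the recursive median of these statistics. All the thresholds are equal to $\lambda=6\sqrt{G/\ell}$, so that
$$\lambda^2\le Ce^{71x}\ln m/m .$$

Let $A_i$ be the event that the $i$-th block mean of a node differs from $\beta_{jk}$ by more than $\lambda$. Then $P(A_i)\le1/36$, and
$$\mathbf E\big|P(A_i\mid1_{A_1},\dots,1_{A_{i-1}})-P(A_i)\big|\le2\alpha(\ell).$$
Hence the joint law of the indicators is within $2K\alpha(\ell)$, in total variation, of the product of its marginals. The median of the node therefore errs by more than $\lambda$ with probability at most
$$2^K36^{-K/2}+2Kc_\alpha\delta^{1/4}\le\varepsilon .$$

Apply Lemma 3.1, with unit weights, to the $O(m)$ coefficients. We have $(90\varepsilon)^r\le\delta^{r/16}\le m^{-2}$. So the event $\Omega=\{\max|\xi_{jk}|\le\lambda\}$ satisfies $P(\Omega^c)\le C\delta+C/m\le C\delta$.

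On $\Omega$ every $E_j$ vanishes. Since $\zeta<0<b-w$,
$$\sum_j2^{jw}D_j\le\sum_{j\in\mathbb Z}\min\{\lambda^{1-\pi/p}2^{-j\zeta},\,2^{-j(b-w)}\}\le C\lambda^{(b-w)/b}.$$
Together with (3.2), this completes the proof of (a).

*Step 4: the exceptional event.* Let $2^{j_1}\le(m\delta)^{1/(2b+1)}<2^{j_1+1}$. Define the linear estimator
$$\bar f=\sum_{j\le j_1}\sum_k\bar\beta_{jk}\psi^{(d)}_{jk},\qquad \bar\beta_{jk}=\frac1n\sum_{t=1}^n\psi_{jk}(X_t).$$
Its bias is at most $\Delta/2$, where $\Delta$ is a suitable constant times $(m\delta)^{-\tau/2}$. Put $S=\|\bar f-\mathbf E\bar f\|_p$. By (2.1), (3.1) and $\|\cdot\|_{\ell_p}\le\|\cdot\|_{\ell_2}$,
$$\mathbf ES^2\le C2^{j_1(2w+1)}/m\le C\delta\Delta^2 .$$
If $\delta>\delta_0$, then $\bar f$ satisfies (b). Otherwise define
$$\hat f=\tilde f\ \text{ if }\ \|\tilde f-\bar f\|_p\le2\Delta,\qquad \hat f=\bar f\ \text{ otherwise.}$$

Write $\bar e,\tilde e,\hat e$ for the three $L_p$-errors. If $\bar e\le\Delta$, then $\hat e\le\min(\tilde e,3\Delta)$, because $\tilde f$ is discarded only when $\tilde e>\Delta$. If $\bar e>\Delta$, then $\hat e\le3\bar e\le6S$. Thus
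$$\mathbf E\hat e^2\le\mathbf E[\tilde e^21_\Omega]+9\Delta^2P(\Omega^c)+36\,\mathbf ES^2\le\mathbf E[\tilde e^21_\Omega]+C\delta^{1-\tau}m^{-\tau}.$$
This proves (b) in the regular zone.

In the sparse zone, put $\gamma_0=(\theta-\tau)/3>0$, and take $\delta_0$ so small that $e^{71x}\le m^{\gamma_0}$. If $x\le1/\gamma_0$, the factor $e^{71x}$ is bounded. If $x>1/\gamma_0$, then $\delta\ge m^{-\gamma_0}$, and
$$e^{71x}\Psi(m)\le Cm^{-\tau-\gamma_0}\le C\delta^{1-\tau}m^{-\tau}.$$
In either case (b) follows. ∎

**Proof of Theorems 3.1–3.3.** The lower bounds are proved in Section 4.

Suppose first that $g$ is constant. By (2.2), Lemma 3.2 applies with $a=a(n)$ and a constant $G$. Here $\delta\asymp\bar\alpha(n)$ and $x\le1/a(n)$. Part (b) gives the upper bound in Theorem 3.2. Part (a) and Markov's inequality give the upper bounds in Theorem 3.3.

The criterion $a\ge a^*$ follows by comparing exponents; for $a>1$ the class is contained in the class with $a=1$. Moreover,
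$$1-\theta=\max\Big\{\frac wb,\frac{w+1/p}{b+1/\pi}\Big\}\ge\frac{2w+1/p}{2b+1/\pi}\ge\frac{w+1/2}{2b+1}=\frac{1-\tau}2,$$
so $a^*\le1/2$.

For general $g$, cut an interval into consecutive pieces of length $L$, the last one possibly shorter. Bound the variances of the pieces, and the covariances of adjacent pieces, by means of $\sigma_l^2$ with $l\le L$. The remaining pairs of observations are more than $L$ apart, and for them we use $|\operatorname{Cov}|\le C2^j\alpha(|t-t'|)$. This gives (3.1) with
$$G=C\Big\{g(L)+n^{1/(2b)}\sum_{L<l<n}\alpha(l)\Big\}.\tag{3.5}$$
Under geometric mixing, take $L=\lceil\kappa^{-1}\ln n\rceil$. Then we may take $G=Cg(\ln n)$. Lemma 3.2(b) with $a=1$ gives the sparse case of Theorem 3.1.

For the regular case of Theorem 3.1, we repeat Steps 1, 2 and 4 with $G=a=1$. Step 4 now involves only the levels $j\le0$, where (3.1) holds up to a constant. In Step 2, condition (3.1) served only to obtain (3.4), so it is enough to prove (3.4) again.

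Fix a level $j$, an interval $I$ and $y>0$. Let $\mathcal K$ be the set of $k$ for which the variance in (3.1) exceeds $y|I|$, and suppose that it is nonempty. The density is bounded and $\sum_k\psi_{jk}^2\le C2^j$. The Cauchy–Schwarz inequality and (2.3) therefore give
$$y|\mathcal K|\le C\sum_{l\ge0}\min(|\mathcal K|,2^je^{-\kappa l})\le C|\mathcal K|\{1+\ln(C2^j/|\mathcal K|)\}.$$
Thus $|\mathcal K|\le C2^je^{-cy}$. The triples $(j,k,r)$ for which (3.3) fails at some node of depth $r$ consequently have total weight at most
$$C\sum_j2^{-|j-j_0|}\sum_r5^r4^{rQ}\exp\{-c(16/9)^r\}\le C .$$
Applying Lemma 3.1 to the other triples proves (3.4). ∎

**Remark.** Suppose that $g$ is general and $\alpha(l)=O(l^{-a})$ with $a>1$. Put $\mu=\min\{1,1/(2b(a-1))\}$. Then (3.5) holds with $G=Cg(n^\mu)$, and Lemma 3.2 gives $R_n\le C\Psi(n/G)$ whenever $G\le n/3$. For unbounded $g$ we do not claim that this last bound is optimal.

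## 4. Discussion of the Assumptions

We now prove the lower bounds. All the processes constructed here are strictly stationary and finitely dependent. As usual for minimax bounds, they depend on $n$.

For large $j$, choose $N\asymp2^j$ wavelets $\psi_1,\dots,\psi_N$ of level $j$, supported in disjoint subintervals of $[1/4,3/4]$ of length $\asymp2^{-j}$. Put $\gamma=c_02^{-jb}$, with $c_0$ a small constant. The densities $f_0$ and $f_0\pm\gamma\psi_k$ belong to $F$ and are bounded by 3. Their $d$-th derivatives are at mutual $L_p$-distance at least
$$D=\gamma\|\psi_k^{(d)}\|_p\asymp2^{-j(b-w)}.$$

The bound $R_n\ge c\Psi(n)$ is the classical one for independent data [6, 18]. We recall the arguments.

- In the regular zone, take $2^j\asymp n^{1/(2s+1)}$ and the densities $f_0+c_02^{-j(s+1/2)}\sum_k\pm\psi_k$. Neighbouring samples have bounded Kullback divergence. Assouad's lemma gives the bound $c2^{-2j(s-d)}$ for the squared $L_2[0,1]$-loss, and hence for the squared $L_p$-loss.
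- In the sparse zone, take $2^{-2jb}\asymp\ln n/n$ and the densities $f_0+\gamma\psi_k$. Their samples have divergence at most $n\gamma^2\le Cc_0^2\ln n$ from the sample of $f_0$. Fano's lemma gives the bound $cD^2$.

The next two proofs use a common scheme, with parameters $L\in\mathbb N$ and $u\le1$. Each integer is independently a *start* with probability $u/L$, and the starts carry independent, identically distributed marks. Let $Z_t$ be the mark of the latest start in $(t-L,t]$, if there is one. The observation $X_t$ will be a function of $Z_t$ and of an independent random variable attached to time $t$. Then
$$\alpha(l)\le u\quad(l<L),\qquad \alpha(l)=0\quad(l\ge L).\tag{4.1}$$
To see the first inequality, delete the starts at times $\le0$. This makes $(X_t)_{t\ge1}$ independent of the past, and changes it with probability at most $u$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, in the sparse zone, $R_n\ge c\Psi(n/g(\ln n))$.*

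**Proof.** Choose $j$ with $2^{-2jb}\asymp g(\ln n)\ln n/n$, so that $j\asymp\ln n$. Keep only $N'=\lceil2^{j/2}\rceil$ of the wavelets. The union $V$ of their supporting intervals has measure $v\asymp2^{-j/2}$.

Let $L=\lfloor c_1j\rfloor$, with $c_1$ so small that $v\le c_\alpha e^{-\kappa L}$ for large $n$. Then $g(L)\asymp g(\ln n)$. Put
$$c_2=\frac1{96g(1)},\qquad u=c_2\frac{vg(L)}L\le v .$$
By (4.1), the mixing condition holds.

The probability $u'$ that $Z_t$ exists lies in $[u/2,u]$. Under hypothesis $k\in\{0,\dots,N'\}$, with $\psi_0=0$, give the marks the density
$$h_k=1_V/v+\gamma\psi_k/u'.$$
We have $\gamma\|\psi_k\|_\infty\le C2^{-j(s-1/\pi)}=o(1/L)$ and $u'/v\ge c/L$. Hence $0\le h_k\le2/v$ for large $n$.

Let the $U_t$ be independent with density $(f_0-u'1_V/v)/(1-u')$, which is at most 4. Set $X_t=Z_t$ if $Z_t$ exists, and $X_t=U_t$ otherwise. The marginal density is $f_0+\gamma\psi_k$.

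Let $\|\varphi\|_2=1$. The differences $\varphi(X_t)-\varphi(U_t)$ have second moment at most $12u/v$, and they are independent at distance $L$ or more. Since $\min(l,2L)g(L)/L\le2g(l)$,
$$\sigma_l^2\le8l+24\,l\min(l,2L)\,u/v\le8l+48c_2\,lg(l)\le lg(l).$$
So these processes belong to the class.

Only the law of the marks depends on $k$. The divergence between the samples under hypotheses $k$ and $0$ is therefore at most
$$(n+L)\frac uL\cdot\frac{v\gamma^2}{u'^2}\le\frac{Cn\gamma^2}{g(L)}\le Cc_0^2\ln n .$$
For small $c_0$, Fano's lemma gives $R_n\ge cD^2\asymp\Psi(n/g(\ln n))$. ∎

**Theorem 4.2.** *Under the assumptions of Theorem 3.2, $R_n\ge c\,\bar\alpha(n)^{1-\tau}n^{-\tau}$.*

**Proof.** Take $L=2n$ and $u=\bar\alpha(2n)\asymp\bar\alpha(n)$. If $nu$ is below a fixed constant, the claimed bound is $O(1/n)$ and follows from $R_n\ge c\Psi(n)$. Otherwise choose $j$ with $2^{j(2b+1)}\asymp nu$.

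Let the marks be uniform on $\{\pm\psi_1,\dots,\pm\psi_N\}$, and put $Z_t=0$ when there is no start in $(t-L,t]$. Given $Z$, let the $X_t$ be independent with densities $f_0+\gamma Z_t$. Call the resulting law $P$. Its marginal density is $f_0$, and (4.1) gives the mixing condition.

Let $\|\varphi\|_2=1$ and $t\ne t'$. Only the event that the same start governs $t$ and $t'$ contributes to the covariance. By Bessel's inequality,
$$0\le\operatorname{Cov}(\varphi(X_t),\varphi(X_{t'}))\le\frac{u\gamma^2}N\sum_k\langle\varphi,\psi_k\rangle^2\le\frac{u\gamma^2}N .$$
The covariance vanishes when $|t-t'|\ge2n$. Thus $\sigma_l^2\le l(2+4nu\gamma^2/N)\le16l$ for small $c_0$, and $P$ belongs to the class.

With probability at least $u/8$ there is a start in $(-n,0]$ and none in $[1,n]$. On this event, given the mark $z$, the sample has the law $Q_z$ of independent observations from $f_z=f_0+\gamma z$. Each $Q_z$ also belongs to the class. For any estimator,
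$$\mathbf E_P\|\hat f-f_0^{(d)}\|_p^2\ge\frac u8\cdot\frac1{2N}\sum_z\Big(\frac{D^2}2-\mathbf E_{Q_z}\|\hat f-f_z^{(d)}\|_p^2\Big).\tag{4.2}$$
Its maximal risk is therefore at least $uD^2/18\asymp u(nu)^{-\tau}$. ∎

**Comment.** If $\bar\alpha(l)=c_\alpha l^{-a}$ with $a<a^*$, a rate-optimal estimator has risk $O(uD^2)=o(D^2)$ under every $Q_z$. By (4.2), its risk under $P$ is then at least $cuD^2$, although the marginal of $P$ is infinitely smooth. So in this range optimal estimators cannot adapt to higher smoothness.

**Theorem 4.3.** *Let $g$ be constant and $\bar\alpha$ admissible, with $a(n)\to0$. In the sparse zone, the lower bound of Theorem 3.3(ii) holds.*

**Proof.** Put
$$A=16a(n)\ln n,\qquad \vartheta=e^{-2A},\qquad \Lambda=e^{1/(64b\,a(n))}=n^{1/(4bA)},\qquad T=\lceil n/\Lambda\rceil .$$
Then $A\to\infty$, $A=o(\ln n)$ and $T=n^{1-o(1)}$. Let $j$ be the least integer with $2^{-2jb}\le A/T$, so that $N=n^{1/(2b)+o(1)}$.

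*Construction.* For each $k\le N$, independently, declare each interval of $z$ integers *active*, independently of the others, with probability
$$\mu(z)=\vartheta T^{-2}(T/z)^A\,1\{T\le z\le3n\}.$$
For $A\ge4$,
$$\sum_zz\mu(z)\le2\vartheta,\qquad \sum_zz^2\mu(z)\le2\vartheta T.\tag{4.3}$$
Let $\eta_{kt}$ be the indicator that $t$ lies in an interval active for $k$, and put $\bar\eta=\mathbf E\eta_{kt}\le2\vartheta$.

Fix $c_3\le1/2$ so small that
$$B=\frac{c_3(1-c_3/N)^{N-1}}{N\|\psi_k\|_1}$$
satisfies $B\|\psi_k\|_\infty\le1$. Then $B\asymp2^{-j/2}$ and $\gamma/B\to0$. Given $\eta$, let the variables $W_{kt}\in\{0,\pm1\}$ be independent, with
$$P(W_{kt}=\pm1\mid\eta)=\frac{c_3}{2N}\Big\{1\pm\frac\gamma B(\eta_{kt}-\bar\eta)\Big\}.$$

If exactly one $W_{kt}$ is nonzero at time $t$, draw $X_t$ from the normalized positive or negative part of that $\psi_k$, according to the sign of $W_{kt}$. Otherwise draw $X_t$ from the density proportional to $f_0-B\sum_k|\psi_k|$. Given $\eta$, the $X_t$ are then independent with densities
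$$f_0+\gamma\sum_k(\eta_{kt}-\bar\eta)\psi_k .$$
Call this law $P$, and let $Q_k$ be the law obtained by setting $\eta_{k\cdot}\equiv1$. Their marginal densities are $f_0$ and $f_0+(1-\bar\eta)\gamma\psi_k$.

*The quadratic characteristic.* The covariance of $\eta_{kt}$ and $\eta_{kt'}$ is nonnegative, and is at most the probability that an active interval contains both times. By (4.3), its sum over $t'$ is at most $2\vartheta T$. Bessel's inequality gives $\sigma_l^2\le l(3+2\vartheta T\gamma^2)\le16l$, under $P$ and under every $Q_k$.

*Mixing.* Fix $k$ and drop it from the notation. We bound the maximal correlation between $(W_t)_{t\le0}$ and $(W_t)_{t\ge1}$.

Call an interval *crossing* if it has the form $\{1-x,\dots,y\}$ with $x,y\ge1$. Let $x^*$ and $y^*$ be the largest values of $x$ and $y$ among the active crossing intervals. Both are zero if there is no such interval, and $P(y^*>0)\le2\vartheta$.

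Let $H_-$ and $H_+$ be centred functions of the past and of the future, with unit variance. Given the active crossing intervals, the past and the future are independent, and their laws depend only on $x^*$ and $y^*$ respectively. Hence
$$\mathbf E[H_-H_+]=\mathbf E[U(x^*)V(y^*)],$$
where $U(x)=\mathbf E[H_-\mid x^*=x]$ and $V(y)=\mathbf E[H_+\mid y^*=y]$. Both $U(x^*)$ and $V(y^*)$ are centred, with variance at most 1.

Centring and the Cauchy–Schwarz inequality give $|U(0)|P(y^*=0)\le\sqrt{2\vartheta}$, and likewise for $V$. So the event $\{y^*=0\}$ contributes at most $4\vartheta$. By the Cauchy–Schwarz inequality and time reversal, it remains to bound
$$\Gamma=\mathbf E\big[V(y^*)^2\,1\{x^*\ge y^*\ge1\}\big],$$
since the maximal correlation is then at most $4\vartheta+2\sup\sqrt\Gamma$.

Suppose that $1\le y<T$. The $\chi^2$-divergence of the law of $W_t$ given $\eta_t=1$ from its law given $\eta_t=0$ is
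$$\chi\le\frac{2c_3\gamma^2}{NB^2}\le C\gamma^2\le\frac AT$$
for small $c_0$. Given the non-crossing intervals, the laws of the future under $y^*=y$ and under $y^*=0$ are product laws that differ in at most $y$ coordinates. Therefore
$$V(y)^2\le(1+\chi)^T\,\mathbf E[H_+^2\mid y^*=0]\le2e^A .$$

Suppose that $y\ge T$. Conditioning on $y^*=y$ does not affect the intervals with a smaller right end. The probability that some crossing interval with right end $y$ is active is at least $\frac12\sum_{z>y}\mu(z)$. Thus
$$P(x^*\ge y\mid y^*=y)\le2\vartheta+\frac{2\sum_{z\ge2y}\mu(z)}{\sum_{z>y}\mu(z)}\le2\vartheta+4(3/4)^A .$$
The last step holds because $z\mapsto\lfloor z/2\rfloor+1$ is at most two-to-one and sends $z\ge2y$ into $(y,3z/4]$.

Combining the two ranges,
$$\Gamma\le4\vartheta e^A+2\vartheta+4(3/4)^A\le10(3/4)^A .$$
The maximal correlation is therefore at most $11e^{-A/8}=11n^{-2a(n)}$. Under $Q_k$, the $k$-th sequence $W_{k\cdot}$ has independent terms, so its maximal correlation is zero.

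The sequences $W_{k\cdot}$ and the randomization used to draw the $X_t$ are mutually independent. By the Csáki–Fischer theorem and (2.2), for large $n$,
$$\alpha(l)\le11n^{-2a(n)}\le\bar\alpha(3n)$$
under $P$ and every $Q_k$. Also $\alpha(l)=0$ for $l\ge3n$. All these laws thus belong to $\mathcal P(\bar\alpha,g)$.

*Testing.* Let $\mathcal E_k=\{\eta_{kt}=1\text{ for }1\le t\le n\}$. Under $P$ these events are independent and have a common probability $\varpi$. Considering the $n^2$ intervals with left end in $(-n,0]$ and right end in $(n,2n]$, we get
$$\varpi\ge\tfrac12\vartheta(T/3n)^A\ge\tfrac12(3e^2)^{-A}n^{-1/(4b)}=n^{-1/(4b)-o(1)} .$$
Hence $N\varpi\to\infty$.

The sample has the same law under $Q_k$ as under $P(\cdot\mid\mathcal E_k)$. The total variation distance between the laws of the sample under $P$ and under $N^{-1}\sum_kQ_k$ is therefore at most
$$\mathbf E_P\Big|\frac1{N\varpi}\sum_k1_{\mathcal E_k}-1\Big|\le(N\varpi)^{-1/2}\to0 .$$
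The target under each $Q_k$ is at distance at least $D/2$ from $f_0^{(d)}$. So every estimator errs by at least $D/4$, with probability at least $\frac12-o(1)$, under one of these laws. Finally,
$$D^2\asymp(A\Lambda/n)^{\theta}\asymp\big(a(n)\,e^{1/(64b\,a(n))}\big)^{\theta}\,\Psi(n).$$
This exceeds $16e^{c/a(n)}\Psi(n)$ for small $c$ and large $n$. ∎

**Comment.** Theorem 4.3 has no analogue for $\beta$-mixing. Suppose that $g$ is constant and $\beta(l)\to0$ at any speed. Take $K=C\ln n$ separated blocks of length $\ell\asymp n/\ln n$. By Berbee's lemma [1], they can be coupled with independent blocks, each block being changed with probability at most $\beta(\ell)$. Fewer than $K/4$ blocks are changed, except with probability $4\beta(\ell)$.

Hoeffding's inequality and a union bound show that, with probability tending to one, for every coefficient fewer than $K/4$ of the independent block means err by more than $6\sqrt{G/\ell}$. The medians of the original block means then all have error $O(\sqrt{\ln n/n})$, and (3.2) gives the rate $\Psi(n)$ in probability in the sparse zone. The necessity of polynomial decay is thus a feature of strong mixing that absolute regularity does not share.
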